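\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\out}{\operatorname{Out}}
\newcommand{\Cd}{C_0^{\textnormal{dupl}}}
\newcommand{\pos}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}

\begin{document}

\title{Zero-Error Capacity of Channels with\\Bounded Deletion Bursts and Duplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $q$-ary channel that may delete any number of input symbols, but never more than $d$ in a row, and may then insert up to $r$ copies of each surviving symbol. Runs can vanish and merge in this channel, so it does not act separately on run lengths as duplication channels do. We determine its zero-error capacity for all $q$, $d$ and $r$. The capacity is $1/(d+1)$ times that of the duplication channel with at most $d+r+dr$ copies per symbol. For the binary channel that never deletes two adjacent bits, this is approximately $0.301$. Explicit codes come within $\log n+O(1)$ bits of the optimum at length $n$. Against worst-case errors, the rate cannot be increased by allowing subexponential lists, shared randomness, or any fixed error probability below one. We also obtain the capacity when blocks of length $\ell\ge2$ are deleted and duplicated, provided that $q\ge4$, and the capacity of arbitrary $q$-ary waveforms sampled with unknown gaps in $[\beta/K,\beta]$, for every integer $K\ge2$.
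\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{A}{receiver} whose clock does not agree with the transmitter's can make two kinds of errors. When it samples too fast it reads a symbol repeatedly, and when it samples too slowly it misses a symbol. The first kind is much better understood. Repetitions preserve the runs of the input, and so they can be described by a discrete memoryless channel (DMC) on run lengths. Using this description, Kova\v{c}evi\'c \cite{kov} found the zero-error capacity of the channel that repeats each symbol a bounded number of times. Deletions destroy the run structure, and the basic capacity problems involving them have long resisted exact solution \cite{survey}.

In this paper we solve the zero-error problem for a clock that may err in both directions by a bounded amount. There is no limit on the total number of errors, and a symbol may be lost regardless of its value. As in \cite{kov}, we also treat errors affecting $\ell$ consecutive symbols at a time. These model a reading head that slips forward or backward by multiples of $\ell$, and are motivated by DNA-based storage \cite{jain}.

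The rest of this section defines the model and reviews earlier work. Section~\ref{sec:main} presents the codes and the capacity theorem. The inequality on which the converse rests is proved in Section~\ref{sec:weight}. Section~\ref{sec:wave} applies the result to sampled waveforms.

\subsection{The Channel Model}

Let $\A_q\defeq\{0,\ldots,q-1\}$, $q\ge2$. Fix integers $\ell\ge1$, $d\ge1$, $r\ge0$, and put
\begin{equation}
 k\defeq1+d\ell,\qquad R\defeq1+r\ell,\qquad K\defeq kR .
\end{equation}
A \emph{step} is a move from a position $i$ to one of the positions $i+1,i+1+\ell,\ldots,i+k$. The \emph{$(\ell,d,r)$-channel} acts on $x=x_1\cdots x_n$ in two stages.
\begin{enumerate}
\item It chooses a sequence of steps
\[ 0=i_0<i_1<\cdots<i_m<i_{m+1}=n+1 \]
and keeps the word $y=x_{i_1}\cdots x_{i_m}$. Equivalently, it deletes any number of non-adjacent substrings, each with length in $\{\ell,2\ell,\ldots,d\ell\}$.
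\item After each symbol $y_j$, $\ell\le j\le m$, it inserts between $0$ and $r$ copies of $y_{j-\ell+1}\cdots y_j$.
\end{enumerate}
The set of possible outputs is denoted by $\out(x)$. Their probabilities play no role in zero-error communication. The second stage alone is the $(\ell,r)$-duplication channel of \cite{kov}.

For $\ell=1$, each input symbol appears between $0$ and $r+1$ times, and at most $d$ consecutive symbols are missing. For instance, the $(1,1,1)$-channel can turn $0100212$ into $000222$ by deleting the second and sixth symbols and repeating the last. Six runs have become two.

\subsection{Terminology and Conventions}
\label{sec:term}

A set of words is a \emph{zero-error code} if their output sets are pairwise disjoint. Let $M(n)$ be the largest size of such a code whose words have lengths between $\ell$ and $n$. The zero-error capacity is
\[ C_0(q,\ell,d,r)\defeq\limsup_{n\to\infty}\tfrac1n\log M(n), \]
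with logarithms to base $2$. Our codes have constant length, so requiring all codewords to have the same length gives the same capacity. The zero-error capacity of the $(\ell,r)$-duplication channel is denoted by $\Cd(q,\ell,r)$. Constants $c_0,c_1,c_2$ are positive and depend only on $q,\ell,d,r$.

Let $z$ be a word of length at least $\ell$. Its \emph{block starts} are the position $\ell$ and all positions $p>\ell$ with $z_p\ne z_{p-\ell}$. They divide $z_\ell z_{\ell+1}\cdots$ into \emph{blocks}. For $\ell=1$ the blocks are the runs. The \emph{skeleton} of $z$ consists of $z_1\cdots z_\ell$ and the list of differences $z_p-z_{p-\ell}\pmod q$ at the block starts $p>\ell$. A word is specified by its skeleton and its block lengths, which can be chosen freely. There are $q^\ell(q-1)^{b-1}$ skeletons with $b$ blocks.

A duplication lengthens the current block by $\ell$ and leaves the last $\ell$ output symbols unchanged. Hence the second stage preserves the skeleton, and it changes a block length $v$ into any of $v,v+\ell,\ldots,Rv$ \cite{jain,kov}.

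\subsection{Related Work and Main Results}

The closest earlier work is \cite{kov}, which determines $\Cd(q,\ell,r)$. It builds on the treatment of unbounded duplications in \cite{jain} and of continuous-time clock mismatch in \cite{yeung}; see also \cite{shaviv}. Exact Shannon capacities have recently been found for some sticky channels \cite{kov26,bouette}. In all these duplication and sticky models the skeleton of the input survives.

For deletions, codes are known for a single burst \cite{schoeny} and for one deletion per segment \cite{liu}. Capacity bounds are known for deterministic, context-dependent deletions \cite{chen}. For an adversary limited only by the total fraction of deleted bits, see \cite{kash,ghl} on the threshold for positive rate. Con, Doron and Ribeiro \cite{cdr} determine the binary list-decoding capacity for a given fraction of insertions, and bound it for deletions. Subsequences with bounded gaps have also been studied in probability \cite{glr} and in string algorithms \cite{day}. We know of no published determination of a positive zero-error capacity for a channel that can delete a constant fraction of the symbols at unknown positions, regardless of their values.

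Our main result is the formula
\begin{equation}
\label{eq:main}
 C_0(q,\ell,d,r)=\frac{\Cd(q,\ell,\,d+r+dr\ell)}{1+d\ell},
\end{equation}
which we prove for all $d$ and $r$ under the assumption
\begin{equation}
\label{eq:range}
 \ell=1,\ q\ge2\qquad\text{or}\qquad \ell\ge2,\ q\ge4 .
\end{equation}
This covers clock mismatch over every alphabet, and slips of every length over the DNA alphabet. For $\ell\ge2$ and $q\in\{2,3\}$ we prove only that the right-hand side of \eqref{eq:main} is achievable.

The codes are those of \cite{kov} with every block stretched by the factor $k$. Stretching is a familiar defense against deletions \cite{md}. The new point is that it is optimal here, and the work lies in the converse. We use the classical principle of assigning weights to channel outputs \cite{shannon,elias}, which was applied to a fixed number of deletions in \cite{kk,fvy}. Our contributions are a weight function that is exact on the exponential scale, and a proof that stretched words minimize the total weight of their outputs on that scale. The proof follows outputs through the input greedily, a device also used in, e.g., \cite{cdr}.

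\section{Error-Free Communication Over\\Deletion--Duplication Channels}
\label{sec:main}

We first construct the codes and their decoder. We then state the capacity theorem, reduce its converse to one proposition, and examine the resulting values.

\subsection{Zero-Error Codes}

Define
\[ I(u)\defeq\{u,u+\ell,\ldots,Ku\},\qquad \tau(u)\defeq Ku+\ell, \]
and write $\tau^j$ for the $j$th iterate of $\tau$. Let
\begin{equation}
 \U\defeq\{\tau^j(i):1\le i\le\ell,\ j\ge0\}.
\end{equation}
Since $K\equiv1\pmod\ell$, the sets $I(u)$, $u\in\U$, partition the positive integers. Let $\rho$ be the unique number in $(0,1)$ with
\begin{equation}
\label{eq:rho}
 (q-1)\sum_{u\in\U}\rho^u=1 .
\end{equation}
For $r'=d+r+dr\ell$ we have $K=1+r'\ell$ and $\tau^j(i)=((r'i+1)K^j-1)/r'$. Thus \eqref{eq:rho} is the equation in \cite[Thm~2]{kov}, which states that $\Cd(q,\ell,r')=-\log\rho$.

For $N\ge1$, let $\C(N)$ be the set of words of length $\ell-1+kN$ whose block lengths all lie in $\{ku:u\in\U\}$. For example, when $\ell=d=1$ and $r=0$, the allowed run lengths are $2,6,14,30,\ldots$.

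\begin{theorem}
\label{thm:code}
For all $q\ge2$, $\ell,d\ge1$ and $r\ge0$, the set $\C(N)$ is a zero-error code for the $(\ell,d,r)$-channel, and $|\C(N)|\ge c_0\rho^{-N}$.
\end{theorem}
\begin{IEEEproof}
Let $x\in\C(N)$ have length $n$, block starts $\ell=p_1<\cdots<p_b$ and block lengths $ku_1,\ldots,ku_b$. Put $p_{b+1}=n+1$. Consider the steps chosen in the first stage, and extend them by $i_{m+j}=n+j$ for $j\ge1$. Note that $i_j\equiv j\pmod\ell$. Let $J_h$ be the least $j\ge1$ such that $j\equiv p_h\pmod\ell$ and $i_j\ge p_h$. Then $J_1=\ell$ and $J_{b+1}=m+1$. We show by induction on $h$ that
\begin{equation}
\label{eq:J}
 J_{h+1}-J_h\in\{u_h,u_h+\ell,\ldots,ku_h\}.
\end{equation}
The congruence is clear. We have $i_{J_h-\ell}\le p_h-\ell$, trivially for $h=1$ and by minimality of $J_h>\ell$ for $h>1$. Since steps have length at most $k$,
\[ i_{J_h-\ell+u_h}\le p_h-\ell+ku_h<p_{h+1}. \]
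Since they have length at least $1$, we also have $i_{J_h+ku_h}\ge p_{h+1}$. These two inequalities give \eqref{eq:J}.

For $j\equiv p_h\pmod\ell$, the conditions $i_j\ge p_h$ and $j\ge J_h$ are equivalent. So the change of symbol that occurs in $x$ at $p_h$, $2\le h\le b$, occurs in $y$ at $J_h$, in the same residue class. As $\ell=J_1<\cdots<J_b\le m$, the word $y$ has the skeleton of $x$ and block starts $J_1,\ldots,J_b$. After the second stage the skeleton is still the same, and the $h$th block length lies in $I(u_h)$. This determines $u_h\in\U$, and hence $x$.

Finally, $|\C(N)|=\frac{q^\ell}{q-1}\rho^{-N}\pi_N$, where $\pi_N$ is the probability that a renewal process with increment law $(q-1)\rho^u$, $u\in\U$, visits $N$. Since $1\in\U$ and the mean increment is finite, $\pi_N$ is positive and tends to a positive limit \cite[Ch.~XIII]{feller}.
\end{IEEEproof}

\subsection{Decoding Algorithm}

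The decoder keeps the skeleton of the received word. It replaces each block length $v$ by $ku$, where $u$ is the largest element of $\U$ with $u\le v$ and $u\equiv v\pmod\ell$. This takes a single pass, and each block is decoded as soon as the next one begins. The same decoder therefore works on an unending stream of blocks.

\subsection{Zero-Error Capacity}

\begin{theorem}
\label{thm:cap}
Assume \eqref{eq:range}, and let $d\ge1$, $r\ge0$. For all $n\ge\ell$,
\begin{equation}
\label{eq:M}
 c_1\,\rho^{-n/k}\le M(n)\le c_2\,n\,\rho^{-n/k}.
\end{equation}
Consequently $C_0(q,\ell,d,r)=-\frac1k\log\rho$, which is \eqref{eq:main}.
\end{theorem}

The upper bound is a special case of the following strong converse.

\begin{theorem}
\label{thm:strong}
Assume \eqref{eq:range}. For each $n\ge\ell$ there is a transition law $V(\cdot|x)$ supported on $\out(x)$, $\ell\le|x|\le n$, with the following property. Suppose that one of $M$ equiprobable messages is sent through $V$, and that the decoder outputs a list of at most $L$ messages. The encoder and decoder may use private and shared randomness. Then the list contains the sent message with probability at most $c_2\,n\,\rho^{-n/k}L/M$.
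\end{theorem}

Both theorems follow from the next proposition, which is proved in Section~\ref{sec:weight}.

\begin{proposition}
\label{prop:Q}
Assume \eqref{eq:range}. For each $n\ge\ell$ there is a probability distribution $Q$ on $\A_q^*$ such that
\[ Q(\out(x))\ge\frac{\rho^{n/k}}{c_2\,n}\qquad\text{whenever }\ell\le|x|\le n . \]
\end{proposition}

\begin{IEEEproof}[Proof of Theorems \ref{thm:cap} and \ref{thm:strong}]
Let $V(\cdot|x)$ be $Q$ conditioned on $\out(x)$. Then $V(z|x)\le c_2n\rho^{-n/k}Q(z)$ for all $x$ and $z$. Fix the randomness of the encoder and decoder, and let $\mathcal L(z)$ be the decoded list. The probability of success is at most
\[ \frac1M\sum_z|\mathcal L(z)|\,c_2n\rho^{-n/k}Q(z)\le c_2n\rho^{-n/k}\frac LM . \]
Averaging over the randomness proves Theorem~\ref{thm:strong}. A zero-error code succeeds with probability one and $L=1$, which gives the upper bound in \eqref{eq:M}. The lower bound is Theorem~\ref{thm:code} with $N=\lfloor(n-\ell+1)/k\rfloor$, and is trivial if $N=0$.
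\end{IEEEproof}

\begin{remark}[Worst-case and random errors]
The law $V$ may depend on the whole input word, but it does not depend on the code. Theorem~\ref{thm:strong} thus concerns worst-case errors. For a particular random error mechanism, the Shannon capacity may exceed $C_0$.\myqed
\end{remark}

\begin{remark}[Comparison with the duplication channel]
The converse in \cite{kov} shortens each block separately, using an adjacency reducing mapping in the sense of \cite{shannon}. With deletions there is no such decomposition, and an arbitrary word need not be dominated by a stretched one. For $\ell=d=1$, $r=0$, no output of $012012\cdots$ has two equal adjacent symbols, whereas every stretched word has such an output. Nor is it enough to delete as many symbols as possible: in the binary case this yields only $C_0\le1/2$.\myqed
\end{remark}

\subsection{Properties and Numerical Values of the Capacity}

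Table~\ref{tab} lists some values obtained from \eqref{eq:rho}.

\begin{table}[h]
\centering
\caption{Zero-error capacity in bits per input symbol}
\label{tab}
\begin{tabular}{cc|cc}
$(q,\ell,d,r)$ & $C_0$ & $(q,\ell,d,r)$ & $C_0$\\ \hline
$(2,1,1,0)$ & $0.301$ & $(4,1,1,0)$ & $0.857$\\
$(2,1,1,1)$ & $0.204$ & $(4,1,1,1)$ & $0.801$\\
$(2,1,2,0)$ & $0.159$ & $(4,2,1,0)$ & $0.642$
\end{tabular}
\end{table}

\begin{proposition}
Let $\ell=1$, so that $k=d+1$ and $K=(d+1)(r+1)$.
\begin{itemize}
\item[(a)] If $q=2$, then $kC_0\sim(\log K)/K$ as $K\to\infty$.
\item[(b)] If $q\ge3$, then $kC_0=\log(q-1)+O((q-1)^{-K})$.
\item[(c)] The number $2^{C_0}$ is transcendental.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
For $0<y<1$,
\[ y+y^{K+1}\le\sum_{u\in\U}y^u\le y+\frac{y^{K+1}}{1-y^{K+1}} . \]
For fixed $\epsilon\in(0,1)$ and large $K$, the sum therefore exceeds $1$ at $y=K^{-(1-\epsilon)/K}$ and is below $1$ at $y=K^{-(1+\epsilon)/K}$. This gives (a). If $q\ge3$, then $\rho\le1/(q-1)\le1/2$ and $(q-1)\rho(1+O(\rho^K))=1$, which gives (b). For (c), put $\xi=\rho^{1/(K-1)}$. Equation \eqref{eq:rho} becomes $\sum_{j\ge1}\xi^{K^j}=\xi/(q-1)$. By Mahler's theorem \cite{mahler}, the series is transcendental at every algebraic $\xi\in(0,1)$. Hence $\xi$ is transcendental, and so is $2^{C_0}=\xi^{-(K-1)/k}$.
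\end{IEEEproof}

In particular, if at least one of every $k$ consecutive bits survives and none is repeated, the capacity is asymptotic to $(\log k)/k^2$. A third symbol raises this to order $1/k$. The latter is also the order of the Shannon capacity when bits survive independently with probability $1/k$ \cite{md}.

\section{The Weight of an Output Set}
\label{sec:weight}

This section proves Proposition~\ref{prop:Q}. Throughout,
\[ t\defeq\rho^{1/k},\qquad\kappa\defeq\rho^\ell,\qquad\theta\defeq1-\kappa . \]

\subsection{The Weight Function}

A stretched block of length $ku$ produces block lengths in $I(u)$. We choose weights that give $I(u)$ total weight $t^{ku}=\rho^u$ for \emph{every} $u\ge1$, and not only for $u\in\U$. Let $S(u)\defeq\sum_{j\ge0}\rho^{\tau^j(u)}$ and
\begin{equation}
 w(u)\defeq S(u)-S(u+\ell)=\sum_{j\ge0}\rho^{\tau^j(u)}\big(1-\kappa^{K^j}\big).
\end{equation}
The series shows that
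\begin{equation}
\label{eq:w}
 w(u)\ge\theta\rho^u,\qquad w(u+1)\le\rho\,w(u),
\end{equation}
and telescoping gives
\begin{equation}
\label{eq:I}
 \sum_{v\in I(u)}w(v)=S(u)-S(\tau(u))=\rho^u .
\end{equation}
For $m\in\{u,u+\ell,\ldots,ku\}$ put
\[ W(u,m)\defeq w(u)+w(u+\ell)+\cdots+w(Rm). \]
By \eqref{eq:w} and \eqref{eq:I},
\begin{equation}
\label{eq:Wb}
 \rho^u(1-\kappa^{\sigma+1})\le W(u,u+\sigma\ell)\le W(u,ku)=\rho^u .
\end{equation}
The deficit $\rho^u-W(u,m)$ equals $w(Rm+\ell)+\cdots+w(Ku)$. Replacing $(u,m)$ by $(u+1,m+k)$ increases each argument in this sum by $K$. Hence, by \eqref{eq:w},
\begin{equation}
\label{eq:Wm}
 W(u+1,m+k)\ge\rho\,W(u,m).
\end{equation}

Give a word $z$ with block lengths $u_1,\ldots,u_b$ the weight $\mu(z)\defeq w(u_1)\cdots w(u_b)$, and extend $\mu$ additively to sets. By \eqref{eq:rho} and \eqref{eq:I}, $\sum_{v\ge1}w(v)=1/(q-1)$. So for each $b$, the words with $b$ blocks have total weight $q^\ell/(q-1)$.

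Fix an input $x$ of length $n\ge\ell$. Say that a word $z$, $|z|\ge\ell$, \emph{reaches} the position $i$ if it can be produced from $x_1\cdots x_i$ without deleting $x_i$. Let $\Z(x)$ be the set of words that reach some position $i>n-(\ell+1)k$.

\begin{lemma}
\label{lem:key}
Under \eqref{eq:range}, $\mu(\Z(x))\ge\rho\,\theta^\ell\,t^{|x|}$ for every $x$ with $|x|\ge\ell$.
\end{lemma}

\begin{IEEEproof}[Proof of Proposition \ref{prop:Q}, given Lemma \ref{lem:key}]
Choose $b$ uniformly from $\{1,\ldots,n\}$. Choose a word with $b$ blocks with probability proportional to $\mu$. Append a word chosen uniformly among all words of length less than $(\ell+1)k$, including the empty word. Let $Q$ be the law of the result.

If $|x|\le n$, then every $z\in\Z(x)$ has at most $n$ blocks. It becomes an element of $\out(x)$ when the unread symbols of $x$ are appended. Therefore
\[ Q(\out(x))\ge\frac1n\cdot\frac{q-1}{q^\ell}\,\mu(\Z(x))\,q^{-(\ell+1)k}. \]
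Now apply the lemma and $t^{|x|}\ge\rho^{n/k}$.
\end{IEEEproof}

The difficulty in Lemma~\ref{lem:key} is that many error patterns produce the same word, which may be counted only once. We avoid overcounting by adding contributions only from \emph{incomparable} prefixes, that is, words none of which is a prefix of another.

Let $\mu^-(z)$ be the product of the weights of all blocks of $z$ except the last, and define
\[ F(z)\defeq\frac{\mu(\{y\in\Z(x):z\text{ is a prefix of }y\})}{\mu^-(z)} . \]
Write $z^{+j}$ for $z$ with its last block lengthened by $j$ symbols. Words that reach a position have length at most $Rn$, so we may bound $F(z)$ by downward induction on $|z|$.

\subsection{Proof of Lemma \ref{lem:key} for $\ell=1$}

Let the last run of $z$ consist of $u$ copies of $a$. Call $(z,i,m)$ a \emph{state} if $u\le m\le ku$ and $z^{+j}$ reaches $i$ for all $0\le j\le Rm-u$. Informally, $m$ input symbols are available to produce the last run. We claim that every state satisfies
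\begin{equation}
\label{eq:claim1}
 F(z)\ge t^{n-i}\,W(u,m).
\end{equation}
The lemma follows by taking the state $(x_1,1,1)$.

If $i>n-2k$, then all the words $z^{+j}$ above lie in $\Z(x)$, and \eqref{eq:claim1} holds. Otherwise consider the window $x_{i+1}\cdots x_{i+k}$. Let $n_b$ be the number of occurrences of the symbol $b$ in it. Let $i+g_b$ be the last of them, with $g_b=0$ if $n_b=0$.

If $n_b\ge1$, the channel can move from $i$ through any set of these occurrences that includes the last one. With duplications, it can thus append $b^v$ for any $1\le v\le Rn_b$ and stop at $i+g_b$. We obtain the following states:
\begin{itemize}
\item $(z^{+j}b,\,i+g_b,\,n_b)$, for $b\ne a$, $n_b\ge1$, $0\le j\le Rm-u$;
\item $(za,\,i+g_a,\,m+n_a)$, if $n_a\ge1$.
\end{itemize}
The induction hypothesis applies to all of them. Put
\[ E\defeq\sum_{b\ne a,\ n_b\ge1}t^{-g_b}\,W(1,n_b). \]

\emph{Two bounds on $E$.} If positive numbers satisfy $\beta_{j+1}\le y\beta_j$, with $0<y<1$, then $\beta_j/y^j$ is non-increasing, and so
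\begin{equation}
\label{eq:front}
 \frac{\beta_1+\cdots+\beta_j}{\beta_1+\cdots+\beta_k}\ge\frac{1-y^j}{1-y^k},\qquad 1\le j\le k .
\end{equation}
By \eqref{eq:w}, this applies to the sums of successive groups of $R$ consecutive weights, both with $y=\rho$ and with $y=t$. As $W(1,k)=t^k$, we get
\begin{equation}
\label{eq:W1}
 W(1,j)\ge t^k\,\frac{1-y^j}{1-y^k},\qquad y\in\{\rho,t\}.
\end{equation}
List the symbols other than $a$ in the window as $b_1,b_2,\ldots$, in decreasing order of $g_b$. Let $N_j=n_{b_1}+\cdots+n_{b_j}$ and $N_0=0$.

Suppose that exactly $J$ of these symbols satisfy $g_b>g_a$. For $j\le J$, only $b_1,\ldots,b_{j-1}$ occur after the last $b_j$, so $k-g_{b_j}\le N_{j-1}$. Also $N_J\ge k-g_a$. Using \eqref{eq:W1} with $y=t$,
\begin{equation}
\label{eq:E1}
 E\ge\sum_{j\le J}\frac{t^{N_{j-1}}-t^{N_j}}{1-t^k}\ge\frac{1-t^{k-g_a}}{1-\rho}.
\end{equation}
For every $j$ we have $k-g_{b_j}\le n_a+N_{j-1}$. Using \eqref{eq:W1} with $y=\rho$, and $t\ge\rho$,
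\begin{equation}
\label{eq:E2}
 E\ge t^{n_a}\sum_j\frac{\rho^{N_{j-1}}-\rho^{N_j}}{1-\rho^k}=t^{n_a}\,\frac{1-\rho^{k-n_a}}{1-\rho^k}.
\end{equation}

\emph{Case $n_a=0$.} The words $z^{+j}b$ are incomparable, and $\mu^-(z^{+j}b)=\mu^-(z)w(u+j)$. Hence $F(z)\ge t^{n-i}W(u,m)E$. By \eqref{eq:E1}, $E\ge1$.

\emph{Case $n_a\ge1$.} The incomparable words $za$ and $zb$, $b\ne a$, give
\begin{equation}
\label{eq:rec}
 t^{i-n}F(z)\ge w(u)E+t^{-g_a}W(u+1,m+n_a).
\end{equation}
Define
\[ B\defeq\sum_{v=Ku+1}^{Ku+K}w(v),\qquad B'\defeq\sum_{v=Ku+Rn_a+1}^{Ku+K}w(v). \]
Subtracting \eqref{eq:I} for $u+1$ from \eqref{eq:I} for $u$ yields
\begin{equation}
\label{eq:split}
 w(u)=(1-\rho)\rho^u+B .
\end{equation}
Next, by \eqref{eq:w} and \eqref{eq:I},
\begin{align*}
 \rho^{u+1}-W(u+1,m+n_a)&=B'+\sum_{v=Rm+1}^{Ku}w(v+Rn_a)\\
 &\le B'+\rho\big(\rho^u-W(u,m)\big).
\end{align*}
Thus $W(u+1,m+n_a)\ge\rho W(u,m)-B'$. In view of \eqref{eq:rec} and $W(u,m)\le\rho^u$, it suffices to prove
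\begin{equation}
\label{eq:goal}
 w(u)E\ge(1-t^{k-g_a})\rho^u+t^{-g_a}B'.
\end{equation}
By \eqref{eq:front} with $y=\rho$, and then by \eqref{eq:E2},
\begin{equation}
\label{eq:Bp}
 B'\le B\rho^{n_a}\frac{1-\rho^{k-n_a}}{1-\rho^k}\le(\rho/t)^{n_a}BE\le t^{k-1}BE .
\end{equation}

If $g_a<k$, multiply \eqref{eq:split} by $E$. The first resulting term is at least $(1-t^{k-g_a})\rho^u$ by \eqref{eq:E1}. The second is at least $t^{-g_a}B'$ by \eqref{eq:Bp}. This is \eqref{eq:goal}.

If $g_a=k$, the first term on the right of \eqref{eq:goal} vanishes, and by \eqref{eq:Bp} we need only $w(u)\ge B/t$. The indices in $B$ lie in $I(Ku+1)$, so $B\le\rho^{Ku+1}\le\rho^{u+1}$. Then \eqref{eq:split} gives $w(u)\ge B/\rho\ge B/t$. This completes the proof of \eqref{eq:claim1}.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:key} for $\ell\ge2$, $q\ge4$}

Producing an extra period by reading more slowly now takes $\ell$ steps. We must therefore keep track of a range of positions and of their recent history.

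\subsubsection{States}
If $z$ reaches $i$, then $|z|\equiv i\pmod\ell$. Say that a position $p$ \emph{matches} $z$ if $x_p$ equals the last symbol of $z$ whose index is congruent to $p$ modulo $\ell$. This notion is unchanged when $z$ is replaced by $z^{+j}$. If the last block of $z$ has length $u$, say that $z$ \emph{secures} $p$ if $z^{+j\ell}$ reaches $p$ for all $0\le j\le ru$.

Let $p'\le n$ be one step after $p$. Reading $x_{p'}$ and making up to $r$ duplications gives two rules.
\begin{itemize}
\item If $z$ secures $p$ and $p'$ matches $z$, then $z^{+1}$ secures $p'$.
\item If $z$ reaches $p$ and $p'$ does not match $z$, then $zx_{p'}$ secures $p'$.
\end{itemize}

Relative to a position $i$, write $\pos he\defeq i+hk-e\ell$. A step leads from $\pos he$ to $\pos{h+1}{e'}$ with $e\le e'\le e+d$. Moreover,
\begin{equation}
\label{eq:wrap}
 \pos he=\pos{h-\ell}{e-k}.
\end{equation}
Call $(z,i,\lambda)$ a \emph{state} if $1\le\lambda\le k+(u-1)d$ and
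\begin{itemize}
\item[(i)] $z$ secures $\pos0e$ for $0\le e<\lambda$;
\item[(ii)] $\pos{-h}e$ matches $z$ for $0\le h<\ell$ and $0\le e<\lambda-hd$.
\end{itemize}
For $h=0$, condition (ii) follows from (i). In particular, $(z,p,1)$ is a state whenever $z$ secures $p$. Put
\begin{align*}
 \sigma(\lambda)&\defeq\max\{\lambda+d-k,\,0\},\\
 \delta(\lambda)&\defeq\max\{\lceil(k-\lambda)/d\rceil-1,\,0\},\\
 P(u,\lambda)&\defeq\theta^{\delta(\lambda)}\rho^{-u}\,W(u,u+\sigma(\lambda)\ell).
\end{align*}
Since $\delta(\lambda)\le\ell-1$, \eqref{eq:Wb} gives $\eta\le P(u,\lambda)\le1$, where $\eta\defeq\theta^\ell$. Also $P(1,k)=1$. We claim that every state satisfies
\begin{equation}
\label{eq:claim2}
 F(z)\ge t^{n-i}\rho^u\,P(u,\lambda).
\end{equation}
The lemma follows by taking the state $(x_1\cdots x_\ell,\ell,1)$.

\subsubsection{Numerical estimates}
This is the only place where $q\ge4$ is used. From \eqref{eq:rho} we have $3(\rho+\rho^2)\le1$, so $\rho<0.264$. Hence $\kappa<0.07$, $\ell\kappa<0.14$, $\eta>0.86$ and $\theta\eta>0.79$. Put $s\defeq t^\ell$, so that $s^k=\kappa$. As $k\ge3$,
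\[ s^{-d}\ge\rho^{-2/3}>2.4,\qquad s^{-d-1}\ge\rho^{-1}>3.7 . \]
We show that
\begin{align}
 1-P(u,\lambda)&\le\theta\eta\,s^\lambda, \label{eq:L1}\\
 1-\theta P(u,\lambda)&\le\eta\,s^\lambda\qquad\text{if }\lambda\le k-d. \label{eq:L2}
\end{align}
Let $\lambda\le k-d$ and $\delta=\delta(\lambda)$, so that $P(u,\lambda)\ge\theta^{\delta+1}$. If $\delta=0$, then $s^\lambda\ge2.4\kappa$. If $\delta\ge1$, then $k-\lambda\ge\delta d+1$, and $s^\lambda\ge3.7\cdot2.4^{\delta-1}\kappa$. In both cases $\eta s^\lambda\ge(\delta+2)\kappa$, which gives \eqref{eq:L2}. It also gives \eqref{eq:L1}, because $(\delta+2)\kappa\le1$ implies $\delta+1\le\theta(\delta+2)$.

If $\lambda>k-d$ and $\sigma=\sigma(\lambda)$, then
\[ 1-P(u,\lambda)\le\kappa^{\sigma+1}\le\kappa s^\sigma=s^ds^\lambda\le\theta\eta s^\lambda . \]

\subsubsection{Lengthening the last block}
Let $(z,i,\lambda)$ be a state with $\lambda+d>k$. By \eqref{eq:wrap} and (ii), the positions
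\begin{equation}
\label{eq:replay}
 \pos he,\qquad1\le h\le\ell,\quad k\le e<\lambda+hd,
\end{equation}
match $z$. For $h=1$, each is one step after a position in (i). For $h>1$, each is one step after a position in \eqref{eq:replay} with first coordinate $h-1$. So $z^{+h}$ secures them. Taking $h=\ell$ shows that $(z^{+\ell},i,\lambda-1)$ is a state.

Starting from any state, this argument can be applied $\sigma(\lambda)$ times. Call the words $z^{+j\ell}$ with
\[ u\le u+j\ell\le R(u+\sigma(\lambda)\ell) \]
the \emph{variants} of $z$. By the definition of securing,
\begin{equation}
\label{eq:var}
 \text{each variant reaches }\pos0e,\quad0\le e<\min\{\lambda,k-d\}.
\end{equation}
The last blocks of the variants have total weight $\alpha\rho^u$, where
\[ \alpha\defeq\rho^{-u}W(u,u+\sigma(\lambda)\ell),\qquad P(u,\lambda)\le\alpha\le1 . \]
If $i>n-(\ell+1)k$, all variants lie in $\Z(x)$, and \eqref{eq:claim2} follows.

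\subsubsection{The induction step}
Let $i\le n-(\ell+1)k$. Define the \emph{contribution} of an extension $z'$ of $z$ to be
\[ \frac{\mu^-(z')F(z')}{\mu^-(z)\,t^{n-i}\rho^u}. \]
We must find incomparable proper extensions with total contribution at least $P(u,\lambda)$.

Suppose that $z^{+(h-1)}$ secures a position one step before $p=\pos he$, and let $z'=z^{+(h-1)}x_p$. Then $(z',p,1)$ is a state, and $t^{n-p}=t^{n-i}\rho^{-h}s^e$. By induction and \eqref{eq:w}, the contribution of $z'$ is at least
\begin{equation}
\label{eq:side}
 \eta s^e\ \text{ if $p$ matches $z$},\qquad\theta\eta s^e\ \text{ in any case}.
\end{equation}

Let $a$ be the symbol with $za=z^{+1}$, and let $b=x_{\pos10}$. Let $\lambda'\le\lambda+d$ be maximal such that $x_{\pos1e}=b$ for all $0\le e<\lambda'$. We shall use triples $(z^{+j\ell}b,\,i+k,\,\lambda')$. Since $\lambda'\le\lambda+d$, each of them inherits (ii), for $h\ge1$, from the current state.

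\emph{Case 1: $b=a$.} Then $(za,i+k,\lambda')$ is a state, and $za$ contributes at least $P(u+1,\lambda')$.

If $\lambda'<\lambda+d$, add the word $zx_{\pos1{\lambda'}}$. By \eqref{eq:side} and \eqref{eq:L1}, the total is at least $1$. If $\lambda'=\lambda+d$, we use $P(u+1,\lambda+d)\ge P(u,\lambda)$. For $\lambda+d\ge k$ this is \eqref{eq:Wm}. For $\lambda+d<k$ we have $\delta(\lambda+d)=\delta(\lambda)-1$, so
\begin{equation}
\label{eq:short}
 P(u',\lambda+d)\ge\theta^{\delta(\lambda)}\quad\text{for every }u'\ge1,
\end{equation}
which suffices.

\emph{Case 2: $b\ne a$.} If $\lambda+d>k$, then $\pos1k$ matches $z$ by \eqref{eq:replay}. Hence $\lambda'\le\min\{\lambda+d,k\}$. By \eqref{eq:var}, $(\tilde zb,i+k,\lambda')$ is a state for every variant $\tilde z$. The words $\tilde zb$ are incomparable, and together they contribute at least
\begin{equation}
\label{eq:base}
 \alpha P(1,\lambda')\ge\alpha-\varepsilon,\qquad\varepsilon\defeq1-P(1,\lambda').
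\end{equation}
If $\lambda'=\min\{\lambda+d,k\}$, then $\alpha P(1,\lambda')\ge P(u,\lambda)$, by $P(1,k)=1$ or by \eqref{eq:short}. So assume $\lambda'<\min\{\lambda+d,k\}$, and put $c=x_{\pos1{\lambda'}}\ne b$. It suffices to reach a total of $\alpha$.

\emph{Case 2a: $c\ne a$, or $z$ is the only variant.} Then $zc$ is incomparable with all the words $\tilde zb$. By \eqref{eq:side} and \eqref{eq:L1}, it contributes at least $\varepsilon$.

\emph{Case 2b: $c=a$ and $\lambda'\le k-d$.} Use only $zb$ and $za$. By \eqref{eq:side} and \eqref{eq:L2}, they contribute at least $\theta P(1,\lambda')+\eta s^{\lambda'}\ge1$.

\emph{Case 2c: $c=a$, $k-d<\lambda'<k$, and $z^{+\ell}$ is a variant.} Put $f=k-\lambda'$, so that $1\le f\le d-1$. By \eqref{eq:Wb}, $\varepsilon\le\kappa^{d-f+1}\le\kappa^2$. Consider the positions
\[ \pos he,\qquad2\le h\le\ell+1,\quad\lambda'\le e<k . \]
Each is one step after $\pos{h-1}{\lambda'}$. Call such a position \emph{regular} if $h\le\ell$ and it matches $z$, or if $h=\ell+1$ and it carries the symbol $b$.

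Suppose first that some $\pos he$ is not regular, and take $h$ minimal. Then $\pos1{\lambda'},\ldots,\pos{h-1}{\lambda'}$ match $z$, so $z^{+(h-1)}$ secures the last of them. By \eqref{eq:side}, the word $z^{+(h-1)}x_{\pos he}$ contributes at least $\theta\eta\kappa$. It begins with $za$, and its last symbol differs from the corresponding symbol of $z^{+\ell}b$. It is therefore incomparable with $zb$ and $z^{+\ell}b$. These two words contribute at least
\[ (\theta+\theta\kappa)(1-\varepsilon)\ge1-2\kappa^2 . \]
Since $\theta\eta>2\kappa$, the total is at least $1$.

Suppose now that all these positions are regular. We show that $(z^{+\ell}b,\pos{\ell+1}{\lambda'},k)$ is a state. For (i), we need $z^{+\ell}b$ to secure $\pos{\ell+1}e$ for $\lambda'\le e<\lambda'+k$. When $e<k$, this holds because $z^{+\ell}$ secures $\pos\ell{\lambda'}$. When $e\ge k$, the position is $\pos1{e-k}$, which is secured because $z^{+\ell}$ is a variant.

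For (ii), we need $\pos{\ell+1-h}e$ to match for $1\le h<\ell$ and $\lambda'\le e<\lambda'+k-hd$. In these residue classes, matching $z^{+\ell}b$ is the same as matching $z$. When $e<k$, the position is regular. When $e\ge k$, it equals $\pos{-(h-1)}{e-k}$ with $e-k<\lambda-(h-1)d$, so (ii) for the current state applies.

Since $\pos{\ell+1}{\lambda'}=i+k+f\ell$, the word $z^{+\ell}b$ contributes at least $\rho^{-u}w(u+\ell)s^{-f}$. In \eqref{eq:base} it was credited with at most $\rho^{-u}w(u+\ell)$. The gain is thus at least $\theta\kappa(s^{-f}-1)$. Finally,
\[ s^{-f}-1\ge\frac{f\ell}{k}\ln\frac1\rho\ge\frac f{d+1}\ge\frac1{d-f+2}\ge\frac{\kappa^{d-f}}\theta, \]
where the last step uses $d-f\ge1$ and $\kappa<0.07$. So the gain is at least $\varepsilon$, and the total is at least $\alpha$. This proves \eqref{eq:claim2} and completes the proof of Lemma~\ref{lem:key}.\hfill$\blacksquare$

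\section{Waveforms Sampled by an Unreliable Clock}
\label{sec:wave}

We return to the motivating example and remove the transmitter's symbol clock altogether. A signal of duration $T$ is an arbitrary function $X:(0,T]\to\A_q$, with no minimum pulse width. The receiver observes only the word $X(s_1)\cdots X(s_m)$, where
\[ 0=s_0<s_1<\cdots<s_m\le T<s_{m+1} \]
and the gaps $s_{j+1}-s_j$ are unknown numbers in $[\beta/\gamma,\beta]$. Here $\beta>0$ and $\gamma>1$ are fixed. Unlike in \cite{yeung}, short pulses may be missed entirely. Let $C_0^{\textnormal{samp}}(q,\beta,\gamma)$ be the upper limit, as $T\to\infty$, of $1/T$ times the logarithm of the largest number of signals that can be distinguished without error.

\begin{theorem}
\label{thm:wave}
For all $q\ge2$, $\beta>0$ and integers $K\ge2$,
\[ C_0^{\textnormal{samp}}(q,\beta,K)=\frac1\beta\,\Cd(q,1,K-1). \]
\end{theorem}
\begin{IEEEproof}
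Each interval $((j-1)\beta,j\beta]\subseteq(0,T]$ contains between $1$ and $K$ sampling instants. Signals of duration $N\beta$ that are constant on these intervals therefore see at most the errors of the $(1,K-1)$-duplication channel. This gives the lower bound.

For the upper bound, let $n=\lfloor TK/\beta\rfloor$, and associate with $X$ the word $x_j=X(j\beta/K)$, $1\le j\le n$. Every output of $x$ in the $(1,K-1,0)$-channel is a possible observation of $X$. Hence distinguishable signals give distinct words that form a zero-error code for this channel. By Theorem~\ref{thm:cap} with $k=K$, there are at most $c_2n\rho^{-T/\beta}$ of them, where $-\log\rho=\Cd(q,1,K-1)$.
\end{IEEEproof}

Thus, for an integer ratio between the longest and shortest gaps, a transmitter gains nothing by switching more often than once per longest gap. For a non-integer ratio $\gamma>2$, monotonicity in $\gamma$ places $\beta C_0^{\textnormal{samp}}(q,\beta,\gamma)$ between $\Cd(q,1,\lceil\gamma\rceil-1)$ and $\Cd(q,1,\lfloor\gamma\rfloor-1)$. The exact value for non-integer ratios remains open, as does the converse to \eqref{eq:main} for $\ell\ge2$ and $q\in\{2,3\}$.

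\end{document}
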